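# SHARP ERROR BOUNDS FOR SMOOTHING SAMPLE AVERAGE APPROXIMATIONS OF STOCHASTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wets and Zhang proved almost sure convergence of the smoothing sample average approximation (SSAA) method for the expected residual minimization (ERM) formulation of a stochastic variational inequality. We find its worst-case error in terms of the number $n$ of variables, the number $N$ of iid samples and the entropic smoothing parameter $\mu$. The feasible sets lie in the unit $\ell_1$-ball. The components of the map, their partial derivatives and the $\alpha$-Hölder constants of these derivatives are bounded by one. For $\alpha\ge1/2$, without monotonicity, SSAA minimizers have expected excess residual $O(\ln n/\sqrt N+\mu\ln n)$. If the map is affine with a positive semi-definite expected matrix, all SSAA stationary points satisfy the better bound $O(\sqrt{\ln n\,\ln(e+n/N)/N}+\mu\ln n)$. For large $n$, both bounds, truncated at one, are attained up to constants for all $N$ and $\mu$. In the first case no method has a smaller order of sampling error. For $\alpha<1/2$, the first bound acquires the term $(\ln n/N)^\alpha$, which no method can avoid when $n$ is large and $\ln n\le N\le\sqrt n$.

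**Key words.** Stochastic variational inequalities, expected residual minimization, smoothing sample average approximation, sample complexity, stationary point, chaining.

**AMS subject classifications.** 90C33, 90C15.

## 1. Introduction

A variational inequality (VI) asks for a point $u$ of a closed convex set $X$ such that $(y-u)^TF(u)\ge0$ for all $y\in X$. When the data depend on a random vector $\xi$, a single decision rarely solves all the resulting problems, and one can minimize an expected residual instead [9]. Chen, Wets and Zhang [10] developed this approach for maps $F(\xi,\cdot):\mathbb R^n\to\mathbb R^n$ and random feasible sets
$$X_\xi=\{y\in\mathbb R^n\mid Ay=b_\xi,\ y\ge0\},$$
where $A$ has full row rank. Let $A^\dagger=A^T(AA^T)^{-1}$, fix a vector $\underline c$ with $\underline c\le A^\dagger b_\xi$ for all $\xi$, and put
$$u(\xi,x)=(I-A^\dagger A)x+A^\dagger b_\xi,\qquad D=\{x\mid (I-A^\dagger A)x+\underline c\ge0\}.$$
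Their ERM-formulation is
$$\min_{x\in D}\varphi(x)=E[f(\xi,x)],\qquad f(\xi,x)=\max_{y\in X_\xi}\,(u(\xi,x)-y)^TF(\xi,u(\xi,x)).\tag{1.1}$$
Only $(I-A^\dagger A)x$ matters here, so we work on $D_1=(I-A^\dagger A)D\subseteq D$.

Let $\eta(y)=-\sum_jy_j\ln y_j$. For an iid sample $\xi^1,\dots,\xi^N$ and $\mu\ge0$, the SSAA problem is
$$\min_{x\in D_1}\Phi^N_\mu(x)=\frac1N\sum_{i=1}^N\tilde f(\xi^i,x,\mu),\tag{1.2}$$
where
$$\tilde f(\xi,x,\mu)=\max_{y\in X_\xi}\{(u(\xi,x)-y)^TF(\xi,u(\xi,x))+\mu\eta(y)\}.$$
In traffic problems, $\tilde f$ is the exponential smoothing function [10, (4.13)], up to a term independent of $x$. The case $\mu=0$ is the sample average approximation (SAA) $\hat\varphi^N=\Phi_0^N$.

The main results of [10], Theorems 3.7 and 3.9, concern the limit $N\to\infty$, $\mu\downarrow0$. Almost surely, cluster points of minimizers of (1.2) solve (1.1), and under regularity conditions cluster points of stationary points are stationary. These results give no sample size. In a traffic network $n$ counts paths and can be exponential in the size of the network, so the dependence on $n$ is decisive. The related literature falls into three groups.

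- *Consistency.* Stationary points and subgradients of smoothed problems are studied in [5, 26]. Tian and Royset [24] obtain consistency of limiting and Clarke stationary points of SAA problems.
- *Bounds polynomial in $n$.* The classical estimate for the objective has order $\sqrt{n/N}$ up to logarithms [22]. The general estimates for subgradients of weakly convex losses [11, 20] also grow as powers of $n$.
- *Bounds with mild dependence on $n$.* These are known for strongly convex or regularized convex problems [14], and for budget constraints under other hypotheses on the integrand [4, 17]. Convexity and $\ell_1$-Lipschitz continuity alone do not suffice [12]. The closest estimate we know is that of Mustafa, Lei, Ledent and Kloft [15, Theorem 1] for functions of linear scores. For affine $F$, their covering argument, with dual exponent of order $\ln n$, gives the order $\sqrt{\ln n\,\ln(nN)}\,\ln N/\sqrt N$.

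Our contribution is to determine the worst-case order of the *excess residual*
$$\mathcal E(x)=\varphi(x)-\min_{D}\varphi$$
of SSAA solutions. Suppose that $\|y\|_1\le1$ on $X_\xi$. Suppose also that the components of $F$, their partial derivatives and the $\alpha$-Hölder constants of these derivatives are at most one; Assumptions 1 and 2 below give the details. Set
$$r_\alpha=\begin{cases}\ln n/\sqrt N,&1/2\le\alpha\le1,\\ \ln n/\sqrt N+(\ln n/N)^\alpha,&0<\alpha<1/2,\end{cases}\qquad r_*=\sqrt{\frac{\ln n\,\ln(e+n/N)}{N}}.$$
We prove the following bounds on the expected excess residual. Sharpness refers to large $n$ and to the bounds truncated at one. The constant in the second row depends on $\alpha$.

| Map $F$ | Points covered | Order | Sharp for |
|---|---|---|---|
| $\alpha\ge1/2$, no monotonicity | all minimizers | $r_\alpha+\mu\ln n$ | all $N,\mu$ |
| $\alpha<1/2$, no monotonicity | all minimizers | $r_\alpha+\mu\ln n$ | $N\le\sqrt n$, all $\mu$ |
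| affine, $E[M_\xi]$ positive semi-definite | all stationary points | $r_*+\mu\ln n$ | all $N,\mu$ |

In the first two rows, the lower bound on the sampling error holds for every method. We also bound the failure of stationarity at SSAA stationary points for nonlinear $F$. The Hölder condition is an addition to the hypotheses of [10], but Theorem 4.4 shows that bounded continuous derivatives alone permit no sample size polylogarithmic in $n$.

In Section 2, we prove a maximal inequality for convex functions of nonlinear maps on a simplex. In Section 3, we derive the upper bounds. In Section 4, we treat traffic networks and construct the examples that give the lower bounds.

Throughout, $n\ge3$, and $c,C$ are positive absolute constants that may change from line to line. The constant $C_\alpha$ depends only on $\alpha$ and is absolute for $\alpha\ge1/2$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_k$ for the probability simplex in $\mathbb R^k$, and $\Sigma=\{v\in\mathbb R^n_+\mid\|v\|_1\le1\}$. Entropy, mutual information and relative entropy are denoted by $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. The standard inequalities that we use by name can be found in [3].

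## 2. A maximal inequality for the residual function

All data are measurable in $\xi$.

**Assumption 1.** *The set $D$ is nonempty and $X_\xi\subseteq\Sigma$ for all $\xi$.*

**Assumption 2.** *The map $F(\xi,\cdot)$ is continuously differentiable. There are $\alpha\in(0,1]$ and $\sigma(\xi)>0$, with $\bar\sigma^2=E[\sigma(\xi)^2]<\infty$, such that for all $j$ and all $u,u'\in2\Sigma$,*
$$|F_j(\xi,u)|\le\sigma(\xi),\qquad\|\nabla F_j(\xi,u)\|_\infty\le\sigma(\xi),$$
$$\|\nabla F_j(\xi,u)-\nabla F_j(\xi,u')\|_\infty\le\sigma(\xi)\|u-u'\|_1^\alpha.$$

Uniformly bounded sets $X_\xi$, as assumed in [10], lie in $\Sigma$ after a change of units.

For $x\in D_1$, we have $u(\xi,x)=v+c_\xi\in X_\xi$, where $v=x+\underline c\ge0$ and $c_\xi=A^\dagger b_\xi-\underline c\ge0$. Hence $v,c_\xi\in\Sigma$, and $D_1$ is a compact polytope. Since $0\le\eta\le\ln n$ on $\Sigma$, on $D_1$ we have
$$0\le f(\xi,x)\le2\sigma(\xi),\qquad \hat\varphi^N\le\Phi^N_\mu\le\hat\varphi^N+\mu\ln n.\tag{2.1}$$

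We use Maurey's sampling device [18]. Given $v\in\Sigma$, let $Z_1,Z_2,\dots$ be iid with mean $v$ and values in the vertex set $\{0,e_1,\dots,e_n\}$ of $\Sigma$. Put
$$\bar Z_k=\frac1k(Z_1+\dots+Z_k),\qquad B_k\phi(v)=E[\phi(\bar Z_k)].$$
Thus $B_k\phi$ is the Bernstein polynomial of $\phi:\Sigma\to\mathbb R$.

**Definition 2.1.** *A function $\phi:\Sigma\to\mathbb R$ is $(\sigma,\alpha)$-admissible if it is $\sigma$-Lipschitz for $\|\cdot\|_1$ and $|B_k\phi-\phi|\le2\sigma k^{-\alpha}$ for all $k\ge1$.*

**Lemma 2.2.** *If $\|\nabla\phi(v)\|_\infty\le\sigma$ and $\|\nabla\phi(v)-\nabla\phi(v')\|_\infty\le\sigma\|v-v'\|_1^\alpha$ on $\Sigma$, then $\phi$ is $(\sigma,\alpha)$-admissible.*

*Proof.* The points $v_t=(Z_1+\dots+Z_t+(k-t)v)/k$ form a martingale in $\Sigma$ from $v$ to $\bar Z_k$. Its steps have $\ell_1$-length at most $2/k$. The linear term of the Taylor expansion at each step has mean zero. Therefore
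$$|B_k\phi(v)-\phi(v)|\le k\sigma\frac{(2/k)^{1+\alpha}}{1+\alpha}\le2\sigma k^{-\alpha}.\qquad\square$$

We shall use two standard facts. The first is the entropy inequality
$$E_\nu[G]\le \mathrm{KL}(\nu\|\nu')+\ln E_{\nu'}[e^G].\tag{2.2}$$
The second is that, for an absolute constant $C_1\ge1$,
$$E[W]=0,\quad E[e^{W^2/a^2}]\le2\quad\Longrightarrow\quad E[e^{tW}]\le e^{C_1a^2t^2/2}\ \text{ for all }t\in\mathbb R.\tag{2.3}$$

Maurey's argument spends entropy of order $k\ln n$ at each scale $k=2^l$. The next lemma shares a single factor $\ln n$ among all scales. Conditioning until an entropy stops decreasing is an idea found in [2, 19]. An entropy potential was also used in [7] to save a logarithm in restricted isometry estimates.

**Lemma 2.3.** *Let $V$ be a random vector with finite support in $\Sigma$. There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of its support, with $\mathcal P_0$ trivial, such that the following hold. Here $E_l$ denotes expectation given the cell of $\mathcal P_l$ containing $V$.*

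*(i) $\sum_{l\ge1}2^{-l}H(\mathcal P_l)\le C\ln n$.*

*(ii) For every $l\ge1$ and every $\phi$ that is $1$-Lipschitz for $\|\cdot\|_1$, the variable $W=B_{2^l}\phi(V)-E_l[B_{2^l}\phi(V)]$ satisfies $E_l[\exp(2^lW^2)]\le2$.*

*Proof.* Given $V$, draw $Z_1,Z_2,\dots$ as above with mean $V$, and write $Z^k=(Z_1,\dots,Z_k)$. Let $\lambda=28C_1$. Among the finitely many refinements $\mathcal P$ of $\mathcal P_{l-1}$, choose $\mathcal P_l$ to minimize
$$H(\mathcal P)+\lambda H(Z^{2^l}\mid\mathcal P).\tag{2.4}$$

(i) Put $a_l=2^{-l}H(Z^{2^l}\mid\mathcal P_l)\ge0$, so that $a_0\le\ln(n+1)$. Subadditivity of entropy gives $H(Z^{2^l}\mid\mathcal P_{l-1})\le2^la_{l-1}$. Comparing $\mathcal P_l$ with $\mathcal P_{l-1}$ in (2.4), we get
$$H(\mathcal P_l)-H(\mathcal P_{l-1})\le\lambda2^l(a_{l-1}-a_l).$$
Consequently,
$$\sum_{l\ge1}2^{-l}H(\mathcal P_l)=\sum_{l\ge1}2^{1-l}\big(H(\mathcal P_l)-H(\mathcal P_{l-1})\big)\le2\lambda\ln(n+1).$$

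(ii) Let $k=2^l$ and fix a cell $K$ of $\mathcal P_l$. For nonempty $K'\subseteq K$, let $\beta=\mathrm{prob}(K'\mid K)$, and let $\nu_{K'}$ be the law of $Z^k$ given $V\in K'$. Split $K$ into $K'$ and $K\setminus K'$. This increases the first entropy in (2.4) by at most $\mathrm{prob}(K)\,\beta\ln(e/\beta)$. It decreases the second by at least $\mathrm{prob}(K)\,\beta\,\mathrm{KL}(\nu_{K'}\|\nu_K)$. By minimality,
$$\mathrm{KL}(\nu_{K'}\|\nu_K)\le\lambda^{-1}\ln(e/\beta).\tag{2.5}$$

From now on, condition on $V\in K$. Let $s\ge0$ be the least number such that $E[e^{tW}]\le e^{s^2t^2/2}$ for all $t$. It is finite because $W$ is bounded and centered.

The variable $W'=\phi(\bar Z_k)-E[B_k\phi(V)]$ is a function of $Z^k$, and $E[W'\mid V]=W$. Changing one of the $Z_i$ changes $W'$ by at most $2/k$. The bounded differences inequality, applied given $V$, yields
$$E[e^{tW'}]\le e^{(s^2+1/k)t^2/2}.$$
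Apply (2.2) to $tW'$, optimize over $t$, and use (2.5). With $\tau^2=2(s^2+1/k)/\lambda$, we obtain
$$|E[W\mid K']|^2=|E[W'\mid K']|^2\le\tau^2\ln(e/\beta).$$
The choices $K'=\{W\ge r\}$ and $K'=\{W\le-r\}$ show that $\mathrm{prob}\{|W|\ge r\}\le2e\exp(-r^2/\tau^2)$. Integration gives
$$E[e^{W^2/(7\tau^2)}]\le1+2e/6<2.$$
By (2.3), $s^2\le7C_1\tau^2=(s^2+1/k)/2$. Hence $s^2\le1/k$ and $7\tau^2\le1/k$, which proves (ii). □

We now chain along these partitions. The use of information in place of covering numbers follows [1]. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs.

**Theorem 2.4.** *For $i=1,\dots,N$, let $\phi_{i1},\dots,\phi_{in}$ be $(\sigma_i,\alpha)$-admissible, and let $g_i:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Put $h_i=g_i(\phi_{i1},\dots,\phi_{in})$ and $S^2=\sum_i\sigma_i^2$. Then*
$$E\Big[\max_{v\in\Sigma}\sum_{i=1}^N\varepsilon_ih_i(v)\Big]\le C_\alpha S\sqrt N\,r_\alpha.$$

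*Proof.* Write $h=(h_1,\dots,h_N)$.

*Step 1: reduction to a finite set.* For $r\ge0$, let $T_r\subset\Sigma$ be a $(2^{-r}/n)$-net for $\|\cdot\|_1$ with $|T_r|\le(3n2^r)^n$. Since $\|h(v)-h(v')\|\le S\|v-v'\|_1$, the maximal inequality for finitely many sub-Gaussian variables gives
$$E\big[\max_{T_{r+1}}\varepsilon^Th\big]\le E\big[\max_{T_r}\varepsilon^Th\big]+\frac{S2^{-r}}n\sqrt{2\ln|T_{r+1}|}.$$
The last terms sum to at most $CS$. It therefore suffices to consider $T_0$.

*Step 2: chaining.* Let $V=V(\varepsilon)$ maximize $\varepsilon^Th$ over $T_0$. Then $H(V)\le\min\{N,2n\ln n\}$. Let $L$ be the least positive integer with $2^L\ln n\ge\min\{N,2n\ln n\}$. We have
$$L\le C\ln n,\qquad2^L\le2\max\{1,N/\ln n\}.\tag{2.6}$$
Take $\mathcal P_0,\dots,\mathcal P_L$ from Lemma 2.3, and let $\mathcal P_{L+1}$ be the partition into points. The bound $\sum_{l=1}^{L+1}2^{-l}H(\mathcal P_l)\le C\ln n$ remains valid.

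For a cell $K$ and $w=E[\varepsilon\mid K]$, Jensen's inequality gives
$$e^{\|w\|^2}\le E[e^{w^T\varepsilon}\mid K]\le e^{\|w\|^2/2}/\mathrm{prob}(K).$$
Hence $E\|E_l\varepsilon\|^2\le2H(\mathcal P_l)$. Put $d_l=E\|h(V)-E_lh(V)\|^2$. Two applications of the Cauchy–Schwarz inequality yield
$$\begin{aligned}E[\varepsilon^Th(V)]&=\sum_{l=0}^LE\big[(E_{l+1}\varepsilon)^T(E_{l+1}h(V)-E_lh(V))\big]\\&\le\sum_{l=0}^L\sqrt{2H(\mathcal P_{l+1})d_l}\le C\Big(\ln n\sum_{l=0}^L2^ld_l\Big)^{1/2}.\end{aligned}\tag{2.7}$$

*Step 3: the conditional variances.* Fix $i$, drop it from the notation, and rescale so that $\sigma_i=1$. We claim that
$$\sum_{l=0}^L2^lE[\mathrm{Var}_l\,h(V)]\le C\Big(\ln n+\sum_{l=1}^L2^{l(1-2\alpha)}\Big).\tag{2.8}$$
The term $l=0$ is at most one.

Every subgradient of $g$ has $\ell_1$-norm at most one. Choose a subgradient at $(\phi_j(v))_j$ and a vector $p(v)\in\Pi_n$ that dominates its absolute value. By convexity,
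$$(h(v)-h(v'))_+^2\le\sum_jp_j(v)(\phi_j(v)-\phi_j(v'))^2.$$
Given $V$, draw an index $J$ with law $p(V)$, and put $m_{l,j}=E_l[\phi_j(V)]$. Let $V'$ be a conditionally independent copy of $V$ given $\mathcal P_l$. Then
$$\begin{aligned}E[\mathrm{Var}_l\,h(V)]&=E[(h(V)-h(V'))_+^2]\\&\le E[(\phi_J(V)-m_{l,J})^2]+E[\max_j\mathrm{Var}_l\,\phi_j(V)].\end{aligned}\tag{2.9}$$

For $1\le l\le L$, let $W_{l,j}$ be the variable of Lemma 2.3(ii) for $\phi_j$. Admissibility gives
$$|\phi_j(V)-m_{l,j}-W_{l,j}|\le4\cdot2^{-l\alpha}.$$
Thus the last term of (2.9) is at most $C(2^{-l}+2^{-2l\alpha})$. Moreover, with $U_{l,j}=E_{l+1}[W_{l,j}]$,
$$|m_{l+1,j}-m_{l,j}|\le|U_{l,j}|+4\cdot2^{-l\alpha}.\tag{2.10}$$

By Jensen's inequality, $E_l[\exp(2^lU_{l,j}^2)]\le2$ for each $j$. Inside each cell of $\mathcal P_l$, apply (2.2) to the joint law of $(J,\mathcal P_{l+1})$ and the product of its marginals. Averaging over the cells gives
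$$2^lE[U_{l,J}^2]\le\ln2+I(J;\mathcal P_{l+1}\mid\mathcal P_l).\tag{2.11}$$
By the chain rule, these mutual informations sum to at most $H(J)\le\ln n$.

Finally, $\phi_J(V)-m_{l,J}=\sum_{r=l}^L(m_{r+1,J}-m_{r,J})$. The Cauchy–Schwarz inequality with weights $2^{(r-l)/2}$ shows that
$$\sum_{l=1}^L2^l(\phi_J(V)-m_{l,J})^2\le C\sum_{r=1}^L2^r(m_{r+1,J}-m_{r,J})^2.$$
Together with (2.9)–(2.11) and $L\le C\ln n$, this proves (2.8).

*Step 4: conclusion.* Multiply (2.8) by $\sigma_i^2$, sum over $i$, and substitute in (2.7). By (2.6), the sum on the right of (2.8) is at most $C\ln n$ if $\alpha\ge1/2$. It is at most $C_\alpha\max\{1,N/\ln n\}^{1-2\alpha}$ otherwise. Both cases give the stated bound. □

## 3. Error bounds for the smoothing sample average approximation

A point $\hat x\in D_1$ is a *stationary point* of (1.2) if
$$(\Phi^N_\mu)'(\hat x;x-\hat x)\ge0\quad\text{for all }x\in D_1.$$
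The directional derivatives of $\tilde f$ exist by Danskin's theorem. Those of $\varphi$ in feasible directions exist by dominated convergence. Put
$$\Theta^N=\max_{x\in D_1}|\hat\varphi^N(x)-\varphi(x)|,\qquad\hat\sigma=\frac1N\sum_{i=1}^N\sigma(\xi^i).$$

**Theorem 3.1.** *Under Assumptions 1 and 2, if the sample is iid, then*
$$E[\Theta^N]\le C_\alpha\bar\sigma r_\alpha.\tag{3.1}$$
*If $\sigma$ is constant, then also $\mathrm{prob}\{\Theta^N>C_\alpha\sigma r_\alpha+t\}\le\exp(-Nt^2/(2\sigma^2))$ for $t>0$. For every sample and every $\mu\ge0$, the following hold with $\epsilon=2\Theta^N+\mu\ln n$.*

*(i) Every minimizer $\hat x$ of (1.2) satisfies $\mathcal E(\hat x)\le\epsilon$.*

*(ii) Every stationary point $\hat x$ of (1.2) satisfies*
$$\varphi(\hat x)\le\varphi(x)+4\hat\sigma\|x-\hat x\|_1^{1+\alpha}+\epsilon\quad\text{for all }x\in D_1.\tag{3.2}$$
*Moreover, with $\rho=(\epsilon/(4\hat\sigma))^{1/(1+\alpha)}$, there is $z\in D_1$ such that $\|z-\hat x\|_1\le\rho$ and*
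$$\varphi'(z;x-z)\ge-16\hat\sigma\rho^\alpha\|x-z\|_1\quad\text{for all }x\in D_1.$$

*Proof.* For $v\in\Sigma$ and $u=v+c_\xi$, put
$$P(\xi,v)=u^TF(\xi,u),\qquad Q(\xi,v)=\max_{y\in X_\xi}\{-y^TF(\xi,u)\}.\tag{3.3}$$
Then $f(\xi,x)=P(\xi,v)+Q(\xi,v)$ for $x\in D_1$ and $v=x+\underline c$.

By Lemma 2.2, the functions $F_j(\xi,\cdot+c_\xi)$ are $(\sigma(\xi),\alpha)$-admissible. The support function of $-X_\xi$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. Also, $\nabla P=F+\sum_ju_j\nabla F_j$ is bounded by $3\sigma(\xi)$ and has Hölder constant at most $6\sigma(\xi)$. So $P(\xi,\cdot)$ is $(6\sigma(\xi),\alpha)$-admissible. Given the sample, Theorem 2.4 therefore applies to both $P$ and $Q$.

Bound $\Theta^N$ by the oscillation of $\hat\varphi^N-\varphi$ plus its absolute value at one fixed point. Symmetrization and (2.1) give
$$E[\Theta^N]\le\frac4NE\Big[\max_{x\in D_1}\sum_i\varepsilon_if(\xi^i,x)\Big]+\frac{2\bar\sigma}{\sqrt N}.$$
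Since $E[(\sum_i\sigma(\xi^i)^2)^{1/2}]\le\bar\sigma\sqrt N$, we obtain (3.1). The tail estimate follows from the bounded differences inequality with differences $2\sigma/N$. Statement (i) follows from (2.1).

For (ii), let $u,u',y\in X_\xi$ and $h=u'-u$, and omit $\xi$. The first order Taylor remainder of $(u-y)^TF(u)$ equals
$$(u-y)^T[F(u')-F(u)-F'(u)h]+h^T[F(u')-F(u)].$$
As $\|h\|_1\le2$, this is at least $-4\sigma\|h\|_1^{1+\alpha}$. Danskin's theorem and stationarity now give
$$\Phi^N_\mu(x)\ge\Phi^N_\mu(\hat x)-4\hat\sigma\|x-\hat x\|_1^{1+\alpha},$$
and (3.2) follows from (2.1).

Let $z$ minimize $\varphi+8\hat\sigma\|\cdot-\hat x\|_1^{1+\alpha}$ on $D_1$. Comparing $z$ with $\hat x$ and using (3.2) at $x=z$, we get $4\hat\sigma\|z-\hat x\|_1^{1+\alpha}\le\epsilon$. The first order condition at $z$ gives the last assertion. □

Suppose next that $F(\xi,u)=M_\xi u+q_\xi$ and that $E[M_\xi]$ is positive semi-definite. Then $\varphi$ is convex [10, Theorem 2.4], although $\Phi_\mu^N$ need not be. We split off a nonnegative Bregman remainder, as Carmon, Livni and Yehudayoff do in [8]. We estimate this remainder by applying the margin argument of [21] at every level. Bars and hats on functions of $\xi$ denote expectations and sample means.

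**Lemma 3.2.** *Let the entries of the $n\times n$ matrix $M_\xi$ lie in $[-1,1]$. Let $\beta(\xi,\cdot):\Sigma\to[0,4]$ satisfy*
$$|\beta(\xi,v)-\beta(\xi,v')|\le2\|M_\xi(v-v')\|_\infty.$$
*For an iid sample, $E[\max_\Sigma(\bar\beta-6\hat\beta)]\le Cr_*$.*

*Proof.* Let $\mathrm{prob}_N$ be the empirical distribution and let $\lambda=\ln(2nN)$. For $0<\tau\le4/3$, set $k=\lceil8\lambda/\tau^2\rceil\le10\lambda/\tau^2$. For fixed $\xi$ and $v$, Hoeffding's inequality shows that $|\beta(\xi,\bar Z_k)-\beta(\xi,v)|>\tau$ has probability at most $2ne^{-k\tau^2/8}\le1/N$.

Let $Y_\tau$ be the maximum of
$$\mathrm{prob}\{\beta(\xi,z)>2\tau\}-2\,\mathrm{prob}_N\{\beta(\xi,z)>2\tau\}$$
over the $\binom{n+k}{n}$ averages $z$ of $k$ vertices of $\Sigma$. An event with probability $p$ and empirical frequency $\hat p$ satisfies $E[e^{-N\hat p}]\le e^{-Np/2}$. Hence $E[Y_\tau]\le\frac2N\ln\binom{n+k}n$.

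Passing from $v$ to $\bar Z_k$ and back, we obtain, for all $v\in\Sigma$,
$$\mathrm{prob}\{\beta(\xi,v)>3\tau\}-2\,\mathrm{prob}_N\{\beta(\xi,v)>\tau\}\le\min\{1,Y_\tau+3/N\}.$$
The function $\omega(s)=s\ln(1+n/s)+n\ln(1+s/n)$ is increasing, and $\ln\binom{n+k}n\le\omega(k)$. Integrate over $\tau$, use Jensen's inequality, and substitute $s=10\lambda/\tau^2$. This gives
$$E[\max_\Sigma(\bar\beta-6\hat\beta)]\le\frac{12}N+C\sqrt\lambda\int_0^\infty\min\Big\{1,\frac{\omega(s)}N\Big\}s^{-3/2}\,ds.$$

If $N\ge n$, the substitution $s=ns'$ bounds the integral by $C\sqrt n/N$. In this range $n\lambda/N\le3\ln n$, which proves the claim.

If $N<n$, then $\lambda\le3\ln n$. Put $\ell=\ln(e+n/N)$ and $s_0=N/\ell$. For $s\le s_0$ we have $\omega(s)\le s\ln(2en/s)$, and $\ln(2en/s_0)\le C\ell$. Splitting the integral at $s_0$ bounds it by
$$C\ell\sqrt{s_0}/N+2/\sqrt{s_0}\le C\sqrt{\ell/N}.\qquad\square$$

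**Theorem 3.3.** *Let Assumptions 1 and 2 hold with constant $\sigma$. Let $F(\xi,u)=M_\xi u+q_\xi$, where $h^TE[M_\xi]h\ge0$ for all $h$. For an iid sample, there is a random variable $\Gamma^N$ with $E[\Gamma^N]\le C\sigma r_*$ such that, for every $\mu\ge0$ and every stationary point $\hat x$ of (1.2),*
$$\mathcal E(\hat x)\le\Gamma^N+6\mu\ln n.$$

*Proof.* Dividing $F$ and $\mu$ by $\sigma$, we may take $\sigma=1$. The entries of $M_\xi$ and $q_\xi$ then lie in $[-1,1]$. We use the variable $v=x+\underline c$ and extend (3.3) to all $v\in\mathbb R^n$. The function $Q(\xi,\cdot)$ is convex, and
$$|Q(\xi,v)-Q(\xi,v')|\le\|M_\xi(v-v')\|_\infty.$$
The function $\bar P$ is a convex quadratic.

Let $v^*$ correspond to a solution of (1.1). The subdifferential of a finite expectation of convex functions consists of the expectations of measurable subgradient selections [22, Chapter 7]. Hence there is a measurable $g_\xi\in\partial Q(\xi,v^*)$ such that $w_\xi=\nabla P(\xi,v^*)+g_\xi$ satisfies $\bar w^T(v-v^*)\ge0$ for all feasible $v$. Note that $|g_\xi^Th|\le\|M_\xi h\|_\infty$ for all $h$, and that $\|w_\xi\|_\infty\le4$.

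With $h=v-v^*$, the increment of $P+Q$ from $v^*$ to $v$ is $a+\beta$, where
$$a(\xi,v)=h^TM_\xi h+w_\xi^Th,\qquad\beta(\xi,v)=Q(\xi,v)-Q(\xi,v^*)-g_\xi^Th.$$
We have $\bar a\ge0$ at feasible points, and $\beta$ satisfies the hypotheses of Lemma 3.2. Put
$$Y_1=4\max_{j,k}|\hat M_{jk}-\bar M_{jk}|+2\|\hat w-\bar w\|_\infty,\qquad Y_2=\max_\Sigma(\bar\beta-6\hat\beta).$$
Then $|\hat a-\bar a|\le Y_1$ on $\Sigma$. Hoeffding's inequality gives $E[Y_1]\le C\sqrt{\ln n/N}$.

The function $\Phi^N_\mu(x)+(x-\hat x)^T(\bar M-\hat M)(x-\hat x)$ is convex on $D_1$ and stationary at $\hat x$. So $\hat x$ minimizes it, and $\Phi^N_\mu(\hat x)\le\min_{D_1}\Phi^N_\mu+Y_1$. By (2.1), at $v=\hat x+\underline c$ we have
$$\bar a+\hat\beta\le2Y_1+\mu\ln n.$$
Since $\bar a\ge0$ there,
$$\mathcal E(\hat x)=\bar a+\bar\beta\le6(\bar a+\hat\beta)+Y_2\le12Y_1+Y_2+6\mu\ln n.$$
Take $\Gamma^N=12Y_1+Y_2$. □

**Remark 1.** The variables $\Theta^N$ and $\Gamma^N$ do not depend on $\mu$, so $\mu$ may be chosen after the sample is seen. Also, $\Theta^N\to0$ and $\hat\sigma\to E[\sigma(\xi)]$ almost surely, by the laws of large numbers. Passing to the limit in Theorem 3.1(i) and in (3.2) recovers, in our setting, the conclusions of [10, Theorems 3.7 and 3.9] on cluster points.

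## 4. Application and worst-case examples

### 4.1. Application

In a traffic problem, the paths are partitioned among origin-destination (OD) pairs, and
$$X_\xi=\Big\{y\ge0\ \Big|\ \sum_{j\in I_i}y_j=(b_\xi)_i\ \text{ for all }i\Big\}.\tag{4.1}$$
Let $\Delta$ be the $0$–$1$ link-path incidence matrix, and let $T_a(\xi,\cdot)$ be the cost function of link $a$. The path costs are
$$F_j(\xi,u)=\sum_a\Delta_{aj}T_a(\xi,(\Delta u)_a).$$
For such costs, differentiability is unnecessary.

**Proposition 4.1.** *Let Assumption 1 hold and let the sample be iid. Suppose that $T_a(\xi,\cdot)$ is bounded in absolute value by $\kappa_a(\xi)$ and is $\kappa_a(\xi)$-Lipschitz on $[0,2]$. Suppose that $\sigma(\xi)=\max_j\sum_a\Delta_{aj}\kappa_a(\xi)$ has finite second moment $\bar\sigma^2$. Then $E[\Theta^N]\le C\bar\sigma\ln n/\sqrt N$, and Theorem 3.1(i) holds.*

*Proof.* The proof of these assertions in Theorem 3.1 uses only the bound $|F_j|\le\sigma$ and the admissibility of $F_j$ and $P$. Here $F_j$ is $\sigma$-Lipschitz and $P$ is $3\sigma$-Lipschitz.

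Let $\nu=\Delta(v+c_\xi)$ and $\nu'=\Delta(\bar Z_k+c_\xi)$. Then $\nu_a'$ has mean $\nu_a$ and variance at most $\min\{1,\nu_a\}/k$. Hence $|B_kF_j-F_j|\le\sigma/\sqrt k$. Since $P=\sum_a\nu_aT_a(\xi,\nu_a)$,
$$|B_kP-P|\le\sum_a\kappa_aE[\nu_a'|\nu_a'-\nu_a|]\le\Big(\frac1{\sqrt k}+\frac1k\Big)\sum_a\kappa_a\nu_a\le\frac{4\sigma}{\sqrt k}.$$
All these functions are therefore $(3\sigma,1/2)$-admissible. □

This covers the Bureau of Public Roads functions used in [10], with any exponents at least one and capacities bounded away from zero. Expected excess residual at most $\epsilon$ is reached with $N\ge C\bar\sigma^2\epsilon^{-2}\ln^2n$ and $\mu\le\epsilon/(2\ln n)$.

### 4.2. Worst-case examples

From now on, $n$ exceeds a sufficiently large absolute constant $n_0$. An instance is *normalized* if it has at most $n$ variables and satisfies Assumptions 1 and 2 with $\sigma\equiv1$.

In all examples, $b$ is deterministic and $\underline c=A^\dagger b$, so we identify $D_1$ with the feasible set $X$. The total flow $\|y\|_1$ is constant on $X$. It suffices to bound this flow, the costs, their derivatives and the Hölder constants by absolute constants. Rescaling flows and costs then normalizes the instance, and changes $\mathcal E$ and $\mu$ only by constant factors.

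**Lemma 4.2.** *Let $Y$ be a polytope in standard form, and let $G_\xi v+g_\xi$ be a vector of $k$ affine functions of $v$, called pieces. On $X=Y\times\Pi_k$, define*
$$F(\xi,(v,z))=(G_\xi^Tz,\ -G_\xi v-g_\xi).$$
*The matrix of $F$ is skew-symmetric, and $\tilde f$ is the sum of a function independent of $v$ and*
$$\mu\ln\sum_j\exp((G_\xi v+g_\xi)_j/\mu).$$
*For $\mu=0$, this expression is read as $\max_j(G_\xi v+g_\xi)_j$.*

*Proof.* We have $(v,z)^TF=-g_\xi^Tz$. The maximum defining $\tilde f$ splits over the two factors. The maximum over $Y$ does not involve $v$, and the maximum over $\Pi_k$ is the displayed function. □

In particular, $\mathcal E(v,z)$ is at least the excess at $v$ of the expected maximum of the pieces.

**Example 4.1.** In Lemma 4.2, take $Y=\Pi_2$ and $v=(\tau,1-\tau)$. Use the piece $\tau$ once and the piece $-\tau$ exactly $\lfloor\sqrt n\rfloor$ times. The maximum of the pieces is $\tau$. Its smoothing is minimized only at $\tau=\min\{1,\frac\mu2\ln\lfloor\sqrt n\rfloor\}$. Thus, for every $\mu\ge0$, every SSAA minimizer has
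$$\mathcal E\ge c\min\{1,\mu\ln n\}.$$

We need the following consequence of Spielman's construction [23].

*There are absolute constants $C_0\ge1$ and $\delta\in(0,1]$ with this property. For every $t\ge1$, there is a map $\mathcal C:\{0,1\}^t\to\{0,1\}^s$, with $t\le s\le C_0t$, whose values at distinct points differ in at least $\delta s$ places. It is computed by a circuit of at most $C_0t$ two-input XOR gates.*

We also use a form of Assouad's lemma [25].

**Lemma 4.3.** *Let $\gamma=\frac13\min\{1,\sqrt{d/N}\}$. For $\theta\in\{\pm1\}^d$, an observation consists of a uniform index $a\in\{1,\dots,d\}$ and a sign $\varsigma$ with conditional mean $\gamma\theta_a$. For any possibly randomized estimator $\hat\theta\in[-1,1]^d$ based on $N$ iid observations, there is a $\theta$ such that*
$$E\Big[\frac1d\sum_a(1-\theta_a\hat\theta_a)\Big]\ge\frac12.$$

*Proof.* If two parameters differ in one coordinate, the relative entropy of their sample laws is $(N\gamma/d)\ln\frac{1+\gamma}{1-\gamma}\le1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$. For uniform $\theta$, this gives $E[\theta_a\hat\theta_a]\le1/2$ for each $a$. □

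**Theorem 4.4.** *Let $n\ge n_0$. In each case below there is a finite family of normalized instances, with a feasible set of the form (4.1), that differ only in the law of $\xi$. Every measurable rule that selects a feasible point $\hat x$ from $N$ iid observations satisfies the stated bound on some member of the family.*

*(i) For any $N\ge1$, with affine $F$: $\ E[\mathcal E(\hat x)]\ge c\min\{1,\ln n/\sqrt N\}$.*

*(ii) For $0<\alpha<1/2$ and $\ln n\le N\le\sqrt n$, with $F$ satisfying Assumption 2 for this $\alpha$: $\ E[\mathcal E(\hat x)]\ge c(\ln n/N)^\alpha$.*

*The constant $c$ does not depend on $\alpha$.*

*Proof.* (i) Let $t=\lfloor\log_2n/(2C_0)\rfloor$, and write the code $\mathcal C$ with signs in place of bits. Then $2^s\le\sqrt n$. Distinct codewords have distance at least $2\delta$ in the norm $\|\cdot\|_1/s$. By Lipschitz extension and truncation, there are functions $\chi_1,\dots,\chi_t:\{\pm1\}^s\to[-\delta,\delta]$ that are $1$-Lipschitz for this norm and satisfy $\chi_a(\mathcal C(m))=\delta m_a$.

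Take $s$ *row* OD pairs and $s$ *column* OD pairs, each with demand $1/s$, and one *test* pair with demand one. Each pair has paths indexed by $w\in\{\pm1\}^s$. Each column pair also has one spare path. There are fewer than $n$ paths in all. Denote the flows by $x_{i,w}$, $y_{j,w}$ and $z_w$, and the total spare flow by $\pi$. Define
$$R_{ij}=s\sum_wx_{i,w}w_j,\qquad K_{ij}=s\sum_wy_{j,w}w_i.$$
These numbers lie in $[-1,1]$.

Use Lemma 4.3 with $d=st$ and indices $(j,a)$. A scenario consists of an observation $((j,a),\varsigma)$ and an independent uniform choice among the following three types. Unspecified costs are zero.

1. Path $w$ of every column pair $j'$ costs $-s^{-1}\sum_iw_iR_{ij'}$, and spare paths cost $-1$. Spare paths are then cheapest, so the residual is $1-\pi-s^{-2}\sum_{i,j'}R_{ij'}K_{ij'}$.
2. Spare paths cost $1$. The residual is $\pi$.
3. The costs are those of Lemma 4.2, with test flow $z$ and pieces
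$$-\varsigma\chi_a(w)-1+s^{-1}\sum_iw_iR_{ij},\qquad w\in\{\pm1\}^s.$$

As affine functions of the path flows, all costs have coefficients bounded by $2$. We have $3\varphi=\Psi+\Psi_0(z)$, where
$$\Psi=1-\frac1{s^2}\sum_{i,j}R_{ij}K_{ij}+E\Big[\max_w\Big\{-\varsigma\chi_a(w)-1+\frac1s\sum_iw_iR_{ij}\Big\}\Big].$$
Let $w^j$ be the sign vector of column $j$ of $R$, with sign $+1$ at zeros. Choose $w=w^j$ in the maximum and use $R_{ij}K_{ij}\le|R_{ij}|$. This gives
$$\Psi\ge-\frac\gamma d\sum_{j,a}\theta_{ja}\chi_a(w^j).$$
On the other hand, there is a feasible flow for which $R=K$ has columns $\mathcal C(\theta_{j1},\dots,\theta_{jt})$. At this flow the Lipschitz property shows that $w^j$ attains the maximum, so $\Psi=-\gamma\delta$. Therefore every feasible point satisfies
$$\mathcal E\ge\frac{\gamma\delta}{3d}\sum_{j,a}\big(1-\theta_{ja}\chi_a(w^j)/\delta\big).$$
Lemma 4.3 gives $E[\mathcal E(\hat x)]\ge\gamma\delta/6$ for some $\theta$. Since $d\ge c\ln^2n$, this proves (i).

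(ii) Let $k=\lceil5N/\ln n\rceil$, $n_1=\lfloor\sqrt n\rfloor$ and $p=1+\alpha$. A Hamming ball of radius $k/2$ in $\{1,\dots,n_1\}^k$ has at most $2^kn_1^{k/2}$ points. Greedy selection thus gives at least $(\sqrt{n_1}/2)^k\ge2^N$ words at mutual distance greater than $k/2$. Represent each word by a vector with $k$ entries equal to $1/k$. We obtain points $x^m\in\Pi_{kn_1}$, indexed by $m\in\{\pm1\}^N$, with
$$\|x^m-x^{m'}\|_p^p\ge k^{-\alpha}\quad\text{for }m\ne m'.$$

Put $\rho=\frac12k^{-\alpha/p}$, $\kappa=\rho^p$ and $\psi(x)=(1-\|x\|_p^p)_+^2$, and define
$$\chi_a(x)=\kappa\sum_mm_a\,\psi((x-x^m)/\rho),\qquad a=1,\dots,N.$$
The summands are supported on balls with disjoint interiors. Hence $|\chi_a|\le\kappa$ and $\chi_a(x^m)=\kappa m_a$.

The derivative
$$\partial_j\psi(x)=-2p(1-\|x\|_p^p)_+\,\mathrm{sign}(x_j)|x_j|^\alpha$$
is bounded by $3$ and vanishes on the boundary of the unit $\ell_p$-ball. On that ball it is $\alpha$-Hölder for $\|\cdot\|_p$ with constant $15$. The scaling preserves this constant. It follows that $\partial_j\chi_a$ is bounded by $3$ and is $\alpha$-Hölder with constant $30$ for $\|\cdot\|_p$, hence also for $\|\cdot\|_1$.

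Take one OD pair with flow $x\in\Pi_{kn_1}$ and zero costs, and a second with two paths and demand one. There are at most $n$ paths. Draw $(a,\varsigma)$ as in Lemma 4.3 with $d=N$. A fair coin selects one path of the second pair, which costs $\kappa-\varsigma\chi_a(x)\ge0$. The other path costs zero. Then
$$\varphi=\frac12\Big(\kappa-\frac\gamma N\sum_a\theta_a\chi_a(x)\Big),\qquad\mathcal E=\frac{\gamma\kappa}{2N}\sum_a\big(1-\theta_a\chi_a(x)/\kappa\big).$$
Here $\gamma=1/3$ and $\kappa\ge k^{-\alpha}/4\ge c(\ln n/N)^\alpha$. Lemma 4.3 completes the proof. □

The choice $\alpha=1/\ln n$ in (ii) gives a constant lower bound at $N=\lfloor\sqrt n\rfloor$. Thus bounded continuous derivatives alone do not permit a sample size polylogarithmic in $n$.

It remains to prove that Theorem 3.3 is sharp. The next lemma is a variant of a known property of random sign polytopes [13].

**Lemma 4.5.** *Let $K\ge1$ and $n_1\ge128K$ be integers. Put $B=\lfloor\log_2(n_1/(64K))\rfloor$ and $\epsilon=\frac14\lceil K/B\rceil^{-1/2}$. There is a matrix $W\in[-1,1]^{K\times n_1}$ with $W\Pi_{n_1}\supseteq[0,\epsilon]^K$.*

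*Proof.* Let $d=\lceil K/B\rceil$, and let $S$ be a $d\times64d$ matrix of independent signs with columns $S_j$. Khintchine's inequality gives $E|S_j^Tz|\ge\|z\|/\sqrt3$. By symmetrization and contraction,
$$E\max_{\|z\|=1}\Big\{E|S_1^Tz|-\frac{\|S^Tz\|_1}{64d}\Big\}\le\frac2{64d}E\Big\|\sum_j\varepsilon_jS_j\Big\|\le\frac14.$$
So some $S$ satisfies $\|S^Tz\|_1/(64d)\ge\|z\|/4$ for all $z$. Comparing support functions, we see that $(64d)^{-1}S[-1,1]^{64d}$ contains $[0,\epsilon]^d$.

Define $W_{(i,b),(j,w)}=S_{ij}w_b$ for $i\le d$, $b\le B$, $j\le64d$ and $w\in\{\pm1\}^B$. Given $B$ target vectors in $[0,\epsilon]^d$, write the $b$th as $(64d)^{-1}S\zeta^b$ with $\|\zeta^b\|_\infty\le1$. Choose $j$ uniformly, and then choose independent signs $w_b$ with means $\zeta^b_j$. The expected column of $W$ is the target.

This matrix has at least $K$ rows and at most $n_1$ columns. Delete rows and add zero columns as needed. □

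The main example below builds on Feldman's code-based losses [12]. Burla and Livni [6] made every empirical minimizer fail on a Euclidean ball by recording the sample in some variables and linking these to a codeword. We use their idea, with the link imposed by linear constraints so that smoothing cannot weaken it.

**Theorem 4.6.** *For every $n\ge n_0$ and $N\ge1$, there is a normalized affine instance, with every $M_\xi$ skew-symmetric, that has the following property. With probability at least $1/2$, simultaneously for all $\mu\ge0$, every stationary point $\hat x$ of (1.2) satisfies*
$$\mathcal E(\hat x)\ge c\min\{1,r_*+\mu\ln n\}.$$

*Proof.* For skew-symmetric matrices, $\Phi_\mu^N$ is convex, so its stationary points are minimizers. Residuals add under products of instances. We shall construct an instance and a number $\epsilon\ge c\min\{1,r_*\}$ such that, with probability at least $1/2$, all minimizers have $\mathcal E\ge c\epsilon$ whenever $\mu\le c_2\epsilon/\ln n$. Here $c_2=\delta/(2C_0+8)$. The product of this instance with Example 4.1, which handles larger $\mu$, proves the theorem. Let $c_1\le1/2$ be a sufficiently small positive absolute constant.

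*Case 1: $N>c_1n$.* Put $\epsilon=\sqrt{\ln n/(2N)}\ge cr_*$. Take one OD pair with demand one and $\lfloor n/2\rfloor$ paths. The first path costs $-\epsilon$, and the other costs are independent uniform signs. The SSAA objective is the sample mean cost plus a constant.

By the Berry–Esseen theorem, each of the other paths has sample mean cost below $-\epsilon$ with probability at least $n^{-1/3}$. With probability at least $1/2$, this happens for some path. All minimizers then avoid the first path, and $\mathcal E=\epsilon$.

*Case 2: $N\le c_1n$.* Let $t=\lfloor\frac12\log_2n\rfloor$, take the code $\mathcal C$ with length $s$, and put
$$K=\lceil2N/t\rceil,\qquad n_1=\lfloor n/(4s)\rfloor.$$
We have $n_1/K\ge n/(8C_0(2N+t))$, so Lemma 4.5 applies and provides $W$, $B$ and $\epsilon$. If $N\le t$, then $\epsilon\ge c$. Otherwise $B\ge c\ln(e+n/N)$ and $\lceil K/B\rceil\le2+2N/(tB)$. In both cases,
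$$\epsilon\ge c\min\{1,r_*\},\qquad\epsilon\ge1/(4\sqrt n).$$

*The polytope.* Take variables $v^1,\dots,v^s\in s^{-1}\Pi_{n_1}$. For $b=1,\dots,K$, define $\zeta_b\in\mathbb R^s$ by
$$\zeta_{br}=(s/\epsilon)(Wv^r)_b.$$
For each $b$, add a copy of the encoding circuit with wire values in $[0,1]$. Call its input $m_b\in[0,1]^t$, and require its output to equal $\zeta_b$. For a gate with inputs $p,p'$ and output $q$, impose
$$|p-p'|\le q\le\min\{p+p',\,2-p-p'\}.$$
If $p,p'$ are within $\tau$ of two bits, then $q$ is within $2\tau$ of their XOR. Hence, for $w\in\{0,1\}^t$,
$$\|\zeta_b-\mathcal C(w)\|_\infty\le2^{C_0t}\|m_b-w\|_\infty\le n^{C_0}\|m_b-w\|_\infty.\tag{4.2}$$
By Lemma 4.5, every binary choice of $m=(m_b)$ extends to a feasible point.

The wires and slacks number at most $CKt\le n/4$ and take values in $[0,2]$. Use these quantities divided by $n$ as the actual variables, and add one slack that makes their sum equal to one. This gives a polytope $Y$ in standard form with total flow two.

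*The pieces.* Let $\xi=(b,a)$ be uniform on the $Kt\ge2N$ input positions, and put
$$\Lambda_\xi(m)=\frac1n\Big(\frac1{2N}\sum_{\xi'}m_{\xi'}-m_\xi\Big).$$
Apply Lemma 4.2 with the pieces
$$\Lambda_\xi(m)\quad\text{and}\quad\Lambda_\xi(m)+\epsilon\Big(\frac\delta2-\frac1s\|\zeta_b-\mathcal C(w)\|_1\Big),\qquad w\in\{0,1\}^t,\ w_a=0.$$
Since $\zeta_b\in[0,1]^s$, these are affine on $Y$, with coefficients bounded by one in the actual variables. Together with Example 4.1, the instance has fewer than $n$ variables.

*The SSAA minimizers.* Fix any sample. Let $N_\xi$ count the occurrences of $\xi$. Put $m^\circ_\xi=1$ if $N_\xi\ge1$, and $m_\xi^\circ=0$ otherwise. The sample mean of $\Lambda_\xi$ is $\hat\Lambda(m)=(nN)^{-1}\sum_\xi(\frac12-N_\xi)m_\xi$, so
$$\hat\Lambda(m)-\hat\Lambda(m^\circ)\ge\frac{\|m-m^\circ\|_1}{2nN}.$$

Consider a feasible point with inputs $m^\circ$ and a sampled $\xi=(b,a)$. Every $w$ with $w_a=0$ differs from $m_b^\circ$. Each piece of the second kind is therefore at most $\Lambda_\xi-\epsilon\delta/2$. The sample mean of the smoothed maximum is thus at most
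$$\hat\Lambda(m^\circ)+\mu2^te^{-\epsilon\delta/(2\mu)}$$
at this point, where the last term is zero for $\mu=0$. It is at least $\hat\Lambda(m)$ everywhere. For $\mu\le c_2\epsilon/\ln n$, every minimizer consequently satisfies
$$\|m-m^\circ\|_1\le2nN\,2^t\,n^{-C_0-4}\le n^{-C_0-1}.$$
By (4.2), $\|\zeta_b-\mathcal C(m^\circ_b)\|_\infty\le1/n\le\delta/4$ for all $b$.

*Their excess residual.* At least half of the scenarios $(b,a)$ are absent from the sample. For each of these, $w=m_b^\circ$ indexes a piece, and that piece is at least $\Lambda_\xi+\epsilon\delta/4$ at any minimizer. Also, $E[\Lambda_\xi(m)]\ge0$ because $Kt\ge2N$. The expected maximum of the pieces at any minimizer is thus at least $\epsilon\delta/8$.

At a feasible point whose inputs all equal one, the expected maximum is $E[\Lambda_\xi]\le(1+t)/n\le\epsilon\delta/16$. Hence $\mathcal E\ge\epsilon\delta/16$ at every minimizer. □

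**Remark 2.** Theorems 3.1, 3.3, 4.4 and 4.6, with Example 4.1, establish the table in Section 1. For $\alpha\ge1/2$ and $\mu\le N^{-1/2}$, global minimization of (1.2) is minimax optimal up to a constant over normalized instances. In the setting of Theorem 3.3, stochastic mirror descent attains the order $\sqrt{\ln n/N}$ [16]. For $N\ge\ln^2n$, SSAA therefore loses a factor of order $\sqrt{\ln(e+n/N)}$ against it in the worst case, even with the best choice of $\mu$.

**Remark 3.** We do not claim that the radius $\rho$ in Theorem 3.1(ii) is optimal, or that $r_\alpha$ is optimal when $\alpha<1/2$ and $N>\sqrt n$. The lower bounds concern the general model of [10]: their costs need not be sums of separable link costs, and Theorem 4.6 uses a general matrix $A$.
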